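# Lifelong Policy Search under Unknown Safety Constraints with Minimax-Optimal Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong policy search shares a low-dimensional basis among the policies of many tasks. When safety constraints are discovered only by violating them, it has been unclear whether this sharing reduces the number of unsafe trials. We determine that number. Suppose that $T$ tasks have policies in $\mathbb R^d$ that are safe with margin $\gamma$ and lie in an unknown $k$-dimensional subspace. For $\max\{d,\log(1/\gamma)\}\le T\le 2^k$, the minimax number of violations is

$$\Theta\Big(Td\log\Big(1+\frac{\sqrt k}{d\gamma}\Big)\Big),$$

and it is attained in polynomial time. In high dimension, sharing lowers the cost per task from $1/\gamma^2$ to $\sqrt k/\gamma$. At high precision, it saves only a constant factor. Over much longer lifetimes, the high-dimensional cost falls by a further factor $\exp(\Theta(\sqrt{\log T/k}))$. Even for $k=2$, a learner needs quasi-polynomially many tasks in $1/\gamma$ to match one that is given the basis.

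## 1 Introduction

An agent that learns a control task by trial and error may execute unsafe policies along the way. If each unsafe trial reveals one violated constraint, finding a safe policy is the classical convex feasibility problem. With margin $\gamma$, it takes $\Theta(1/\gamma^2)$ violations in high dimension and $\Theta(d\log(1/\gamma))$ at high precision (Novikoff, 1962; Nemirovski & Yudin, 1983). An agent that starts afresh pays this price on every task.

*Lifelong learning* aims to spread such costs over many tasks by writing all policies in one latent basis (Ruvolo & Eaton, 2013; Bou Ammar et al., 2014). Bou Ammar, Tutunov & Eaton (2015) added task-specific linear safety constraints to this model. They also measured experimentally how many observations of a task precede a safe policy. Their learner is given the constraints, so their analysis does not say how much the shared basis helps in finding safe policies.

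Other theories of transfer leave this question open too. Multi-task Perceptrons have mistake bounds that remain quadratic in $1/\gamma$ (Cavallanti et al., 2010). The halving algorithm (Littlestone, 1988) does better, but it predicts with a majority vote, which is not a policy that can be deployed. Balcan et al. (2015) grow a basis from accurately learned task vectors. Work on linear bandits estimates a subspace shared by the rewards (Hu et al., 2021; Duong et al., 2024, 2026), including under a baseline constraint (Lin & Moothedath, 2026). These last two approaches rely on observations that identify each task's parameter. A safe set does not identify one: the safe policy found for a task may lie far from the shared subspace.

In this paper, we determine the minimax number of violations. We give two polynomial-time learners that need only $O(\sqrt k/\gamma)$ violations per task, with no assumption on the distribution or diversity of the tasks. We know of no earlier guarantee for a polynomial-time learner that improves on $1/\gamma^2$ per task in high dimension from low rank alone. We then prove matching lower bounds for all randomized learners, and describe the slow improvement that becomes possible over very long lifetimes.

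## 2 Background

### 2.1 Policy Search under Constraints

A policy has parameters $\alpha\in\mathbb R^d$, and it is safe for task $t$ if it lies in

$$K_t=\{\alpha: A_t\alpha\le b_t\}.$$

We allow any finite number of rows. For example, a torque limit $\langle\alpha,\Phi(x)\rangle\le u_{\max}$ contributes one row for each state $x$.

We write $B$ for the Euclidean unit ball. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

### 2.2 Cutting Planes & Gaussian Measure

The Gaussian width of a compact convex set $\mathcal C\subset\mathbb R^D$ is $w(\mathcal C)=\mathbb E\max_{x\in\mathcal C}\langle G,x\rangle$, where $G$ is a standard Gaussian vector. We use three classical facts.

**Fact 1** (Grünbaum's inequality; see Lovász & Vempala, 2007). Every closed halfspace containing the centroid of a log-concave probability density has mass at least $1/e$.

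**Fact 2** (Šidák, 1967). A centered Gaussian vector $X$ satisfies $\Pr[|X_i|\le a\ \forall i]\ge\prod_i\Pr[|X_i|\le a]$.

**Fact 3** (Urysohn's inequality; see Pisier, 1989). $\operatorname{vol}(\mathcal C)\le (w(\mathcal C)/w(B))^D\operatorname{vol}(B)$.

Call a point a *center* of a log-concave density if every closed halfspace containing it has at least a third of the mass. A cut through a center then keeps at most two thirds of the mass.

The centroid is a center. So is any point within $0.03$ of it in isotropic coordinates, because the one-dimensional marginal densities are then at most $1$. Centers can therefore be found in polynomial time, with high probability, by sampling (Bertsimas & Vempala, 2004; Lovász & Vempala, 2007). Our learners run in polynomial time in this sense.

## 3 Lifelong Policy Search with Unknown Constraints

The learner faces tasks $1,\dots,T$. It knows $d,k,T$ and $\gamma$, but neither the safe sets nor the shared basis.

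**Assumption 1.** Some subspace of dimension at most $k$ contains policies $\alpha_1^\star,\dots,\alpha_T^\star$ with $\|\alpha_t^\star\|\le1$ and $\alpha_t^\star+\gamma B\subseteq K_t$.

Throughout, $2\le k\le\min\{d,T\}$ and $\gamma\le1/(12\sqrt k)$. For larger margins, independent Perceptrons already make only $O(k)$ violations per task.

### 3.1 Online Formulation

In each round, the learner deploys a policy $\alpha$ on the current task $t$. If $\alpha\in K_t$, it is told so and moves to the next task. Otherwise it incurs a *violation* and is shown a violated row $(a,b)$, chosen by the environment. By Assumption 1, the unit vector $g=-a/\|a\|$ satisfies

$$\langle g,\alpha_t^\star-\alpha\rangle\ge\gamma. \tag{1}$$

Let $\mathfrak V$ be the minimax expected number of violations over all $T$ tasks, with randomized learners allowed.

Our upper bounds use only Eq. (1). Our lower bounds use safe sets and reporting rules that are fixed in advance. They hold even if the learner may choose and revisit tasks freely, provided that it must eventually deploy a safe policy on each. A run that never does so is charged infinitely many violations.

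## 4 Online Learning Method

Both learners maintain a log-concave density and deploy one of its centers. The densities are smoothed at scale $\sigma=\gamma/3$.

### 4.1 Joint Solution

Collect the policies as the columns of $W\in\mathbb R^{d\times T}$, and let

$$\mathcal C=\{W:\|W\|_*\le\sqrt{kT}\},$$

where $\|\cdot\|_*$ is the trace norm. Equivalently, $\mathcal C$ consists of the products $LS$ with $\|L\|_{\mathsf F}^2+\|S\|_{\mathsf F}^2\le2\sqrt{kT}$, the form of regularizer used by Bou Ammar et al. (2015). The matrix $W^\star=[\alpha_1^\star,\dots,\alpha_T^\star]$ lies in $\mathcal C$, since $\|W^\star\|_*\le\sqrt k\|W^\star\|_{\mathsf F}$. Define

$$f(W)=(2\pi\sigma^2)^{-dT/2}\exp\Big(-\frac{\operatorname{dist}(W,\mathcal C)^2}{2\sigma^2}\Big).$$

This function is log-concave and can be evaluated with one singular value decomposition. Its integral is, after rescaling, the Wills functional of $\mathcal C$, whose role in Gaussian prediction is studied by Mourtada (2023).

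The *joint learner* starts with $P=\mathbb R^{d\times T}$. On task $t$, it deploys column $t$ of a center $\bar W$ of $f$ restricted to $P$. After a violation with normal $g$, it intersects $P$ with

$$\{W:\langle ge_t^{\mathsf T},W-\bar W\rangle\ge0\}.$$

This learner also applies when an adversary interrupts and revisits tasks in any order.

### 4.2 Incremental Solution

The second learner removes the dependence on $d$. It keeps a basis $L$, to which it only appends columns, and starts each task from the prior $\mathcal N(0,\Sigma)$ with $\Sigma=\sigma^2I+LL^{\mathsf T}$. When a task produces too many violations, the prior is stretched in one direction. The stretching step is in the spirit of the rescaled Perceptron of Dunagan & Vempala (2008), applied here across tasks.

**Algorithm 1: Incremental Safe Lifelong Search**

Set $N=\lceil10\sqrt k/\gamma\rceil$ and let $L$ have no columns. For each task, repeat the following *epoch* until a safe policy is deployed.

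1. Set $\Sigma=\sigma^2I+LL^{\mathsf T}$ and $P=\mathbb R^d$.
2. For $i=1,\dots,N$, deploy a center $\alpha_i$ of $\mathcal N(0,\Sigma)$ restricted to $P$. If it is safe, go to the next task. Otherwise intersect $P$ with $\{u:\langle g_i,u-\alpha_i\rangle\ge0\}$.
3. Let $v$ minimize $u^{\mathsf T}\Sigma^{-1}u$ subject to $\langle g_i,u-\alpha_i\rangle\ge\gamma$ for all $i\le N$.
4. Append the column $v/\sqrt{v^{\mathsf T}\Sigma^{-1}v}$ to $L$.

## 5 Theoretical Guarantees

**Theorem 1 (Minimax Violations).** *If $\max\{d,\log(1/\gamma)\}\le T\le2^k$, then*

$$\mathfrak V=\Theta\Big(Td\log\Big(1+\frac{\sqrt k}{d\gamma}\Big)\Big).$$

*The joint learner attains the upper bound for every $T\ge d$ and every task order.*

**Theorem 2 (Dimension-Free Rate).** *Algorithm 1 appends at most $5\sqrt k/\gamma$ columns and makes at most*

$$\frac{10\,T\sqrt k}{\gamma}+\frac{45\,k}{\gamma^2}$$

*violations. If $T\le2^k$ and $d\ge C\gamma^{-2}\log T$, this is optimal up to a constant factor.*

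**Theorem 3 (Long Lifetimes).** *Let $\tau=\sqrt{(\log T)/k}$.*

*(a) If $d\ge C\gamma^{-2}\log T$, then*

$$\mathfrak V\ge c\Big(\frac k{\gamma^2}+\frac{T\sqrt k}{\gamma}e^{-C\tau}+Tk\log\frac1{\gamma\sqrt k}\Big).$$

*(b) If $T\ge(d/\gamma)^2$ and $\tau\ge C\log(k\log(1/\gamma))$, then*

$$\mathfrak V\le C\Big(\frac{T\sqrt k}{\gamma}e^{-c\tau}+Tk\log\frac1\gamma\Big).$$

In the range of Theorem 1, and for $k\le1/\gamma$, the violations per task compare as follows.

| Regime | No sharing | Unknown shared basis | Known basis |
|---|---|---|---|
| $d\ge\gamma^{-2}$ | $1/\gamma^2$ | $\sqrt k/\gamma$ | $k\log(1/\gamma)$ |
| $\gamma\le d^{-2}$ | $d\log(1/\gamma)$ | $d\log(1/\gamma)$ | $k\log(1/\gamma)$ |

Theorem 3 covers small $k$. For example, fix $k\ge2$, take $d=\lceil\gamma^{-3}\rceil$, and let $\gamma\to0$. The cost per task is at least $\gamma^{-1+o(1)}$ for every polynomial lifetime. It reaches the known-basis rate when $\log T=\Theta(k\log^2(1/\gamma))$.

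**Proof Roadmap:** The upper bounds compare the mass removed by the cuts with the mass that must survive near a safe policy (Sects. 5.1 and 5.2). The lower bounds hide the basis in constraints that are absent from the tasks, so that every safe policy the learner can find encodes many random signs (Sect. 5.3). Section 5.4 combines these results. Theorem 3(b) uses a third learner, which is not efficient, and is proved in Appendix A.

### 5.1 Bounding the Joint Learner

For unit vectors $g_1,\dots,g_n$, let $\mathcal Q=\{\xi:|\langle g_i,\xi\rangle|\le\gamma\ \forall i\}$. Since $\gamma=3\sigma$, Fact 2 gives, in every dimension,

$$\mathcal N(0,\sigma^2I)(\mathcal Q)\ge e^{-0.003n}. \tag{2}$$

**Lemma 1.** *In any number of rounds and any task order, the joint learner makes at most*

$$2.5\,dT\log\Big(1+\frac{7\sqrt k\,(T+\sqrt{dT})}{\gamma\,dT}\Big)$$

*violations.*

*Proof.* Put $D=dT$. Let $\varrho\ge0$ be a random variable with $\Pr[\varrho\ge x]=e^{-x^2/2}$. By Fubini's theorem and Fact 3,

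$$(2\pi\sigma^2)^{D/2}\int f=\mathbb E\operatorname{vol}(\mathcal C+\sigma\varrho B)\le\operatorname{vol}(B)\,\mathbb E\Big(\frac{w(\mathcal C)}{w(B)}+\sigma\varrho\Big)^D.$$

The same identity for the set $\{0\}$ gives $(2\pi\sigma^2)^{D/2}=\operatorname{vol}(B)\,\mathbb E(\sigma\varrho)^D$. We also have

$$\mathbb E\varrho^D=2^{D/2}\Gamma(1+D/2)\ge(D/e)^{D/2},\qquad w(B)\ge\sqrt{2D/\pi}.$$

Minkowski's inequality in $L^D$ therefore yields

$$\int f\le\Big(1+\frac{w(\mathcal C)}{\sigma\,w(B)\sqrt{D/e}}\Big)^D\le\Big(1+\frac{7w(\mathcal C)}{\gamma D}\Big)^D.$$

A Gaussian $d\times T$ matrix has expected operator norm at most $\sqrt d+\sqrt T$, so $w(\mathcal C)\le\sqrt k(T+\sqrt{dT})$.

Consider the first $n$ violations, and form $\mathcal Q$ from their normals $ge_t^{\mathsf T}$. By Eq. (1), $W^\star+\mathcal Q\subseteq P$. Because $W^\star\in\mathcal C$, the function $f$ dominates the density of $\mathcal N(W^\star,\sigma^2I)$. Hence

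$$e^{-0.003n}\le\int_Pf\le(2/3)^n\int f.$$

The claim follows from $\log(3/2)-0.003>0.4$. ∎

### 5.2 Bounding the Incremental Learner

**Lemma 2.** *Algorithm 1 appends at most $45k/(\gamma^2N)$ columns.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the subspace of Assumption 1. We track the potential

$$\Psi=\operatorname{trace}(\Pi\Sigma^{-1}),$$

which is nonnegative and initially at most $9k/\gamma^2$. It suffices to show that each new column lowers $\Psi$ by at least $N/5$.

Suppose that this holds for the first $j$ columns. Then $j\le45k/(\gamma^2N)\le0.45N$. Consider the next epoch with $N$ violations. The program in step 3 is feasible, because $\alpha_t^\star$ satisfies its constraints. Put $\psi=v^{\mathsf T}\Sigma^{-1}v$.

*The value $\psi$ is large.* Form $\mathcal Q$ from the normals of this epoch, so that $v+\mathcal Q\subseteq P$. Since $\mathcal Q$ is symmetric, for $\xi\sim\mathcal N(0,\Sigma)$ we have

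$$\Pr[\xi\in v+\mathcal Q]=e^{-\psi/2}\,\mathbb E\big[\mathbf 1_{\mathcal Q}(\xi)\cosh(v^{\mathsf T}\Sigma^{-1}\xi)\big]\ge e^{-\psi/2}\Pr[\xi\in\mathcal Q].$$

Each column doubles $\det\Sigma$, and $\Sigma\succeq\sigma^2I$. The density of $\xi$ is thus at least $2^{-j/2}$ times that of $\mathcal N(0,\sigma^2I)$. By Eq. (2),

$$(2/3)^N\ge\Pr[\xi\in P]\ge e^{-\psi/2}\,2^{-j/2}\,e^{-0.003N}.$$

It follows that $\psi\ge0.8N-j\log2\ge0.4N$. In particular, step 4 is well defined.

*A large $\psi$ lowers the potential.* Optimality of $v$ gives $v^{\mathsf T}\Sigma^{-1}(\alpha_t^\star-v)\ge0$. Since $\alpha_t^\star=\Pi\alpha_t^\star$ has norm at most $1$,

$$\|\Pi\Sigma^{-1}v\|\ge v^{\mathsf T}\Sigma^{-1}\alpha_t^\star\ge\psi.$$

The update adds $vv^{\mathsf T}/\psi$ to $\Sigma$, and so subtracts $\Sigma^{-1}vv^{\mathsf T}\Sigma^{-1}/(2\psi)$ from $\Sigma^{-1}$. Thus $\Psi$ falls by

$$\frac{\|\Pi\Sigma^{-1}v\|^2}{2\psi}\ge\frac\psi2\ge\frac N5.\qquad∎$$

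### 5.3 Bounding Violations from Below

In our hard instances, each task has its own independent uniform signs. To answer a deployment, the reporting rule reads some of these signs, in an order determined by the policy.

**Lemma 3.** *Suppose that each of $T'$ tasks has the following properties.*

1. *Whenever a sign is read, one of its two values ends the round with a violation. That value is determined by the policy and the signs read before it.*
2. *If fewer than $M$ distinct signs of the task have been read by the end of a round, the answer is a violation determined by the policy and the signs read.*

*Then every learner makes at least $T'M/2$ violations with probability at least $1/2$.*

*Proof.* Fix the learner's randomness and expose signs as they are read. Once $M$ signs of a task have been read, expose all its remaining signs. By property 2, everything the learner sees is a function of the exposed signs.

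Each of the first $M$ distinct signs read in a task is therefore uniform given the past. It takes the value in property 1 with probability $1/2$, and two such events cannot occur in the same round. By property 2, finishing all tasks requires $T'M$ such readings. The number of violations thus stochastically dominates a $\operatorname{Binomial}(T'M,1/2)$ variable. ∎

We encode signs as digits. For signs $z_1,\dots,z_\ell$, define the *value* $s=\sum_i z_i4^{-i}$ and the *prefixes* $y_j=\sum_{i<j}z_i4^{-i}$. Then

$$|s|,|y_j|\le\tfrac13,\qquad z_j(s-y_j)\ge\tfrac23\,4^{-\ell}. \tag{3}$$

The first consequence is the classical bound for independent problems.

**Lemma 4.** *We have $\mathfrak V\ge cTk\log\frac1{\gamma\sqrt k}$. If $d\ge\gamma^{-2}$, then also $\mathfrak V\ge ck/\gamma^2$.*

*Proof.* Let $n\le\min\{d,1/(144\gamma^2)\}$ and $\ell=\lfloor\log_4(1/(3\gamma\sqrt n))\rfloor\ge1$. In each of $T'$ tasks, give every coordinate $i\le n$ its own $\ell$ signs, with value $s_i$, and impose

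$$z_{i,j}(\sqrt n\,\alpha_i-y_{i,j})\ge4^{-\ell}/3\qquad(j\le\ell).$$

The other tasks have no constraints. By Eq. (3), the policy with coordinates $s_i/\sqrt n$ is safe with margin $\gamma$. Assumption 1 therefore holds if $\min\{n,T'\}\le k$.

Report the first violated constraint in lexicographic order. Lemma 3 applies with $M=n\ell$. Take $(n,T')=(k,T)$ for the first claim and $(\lfloor1/(144\gamma^2)\rfloor,k)$ for the second. ∎

The next lemma is the main construction. It forces the learner to discover many more signs per task than the shared solution uses.

**Lemma 5.** *Let $h\ge2$ and $m,\beta\ge1$ be integers. Put $\kappa=k-1$, $J=T\kappa m\beta$ and $\nu=2\kappa m2^{h^2}$. Suppose that*

$$128\,\gamma\sqrt{\kappa h}\;2^h4^{h\beta}m\le1, \tag{4}$$

$$8J\le2^{(h^2-3)k/2}, \tag{5}$$

$$\lfloor d/2\rfloor\ge\min\{\nu,\ \gamma^{-2}\log(32T\nu)\}. \tag{6}$$

*Then $\mathfrak V\ge J/8$.*

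*Proof.* Set

$$\Delta=2^h,\qquad\theta=\frac1{8\Delta m},\qquad\lambda=\frac{4^{-h\beta}}2,\qquad r=2\sqrt{\kappa h}.$$

**Step 1: A forest.** Take $\kappa$ blocks. Each consists of $\Delta m$ complete $\Delta$-ary trees with $h$ levels. A block has $m2^{h^2}$ leaves, and there are at most $\nu$ nodes in total.

A *crown* is a set $H$ of fewer than $\kappa m$ nodes that is closed under taking ancestors. Its *frontier* $F(H)$ consists of the nodes outside $H$ whose strict ancestors all lie in $H$. Every frontier node is a root or a child of a node of $H$. Hence $|F(H)|\le2\Delta\kappa m$, that is,

$$\theta|F(H)|\le\kappa/4. \tag{7}$$

Let $d'=\lfloor d/2\rfloor$, and assign a unit vector $u_w\in\mathbb R^{d'}$ to each node $w$. If $d'\ge\nu$, take these vectors orthonormal. Otherwise draw them independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$.

Split a policy as $\alpha=(\alpha',\alpha'')\in\mathbb R^{d'}\times\mathbb R^{d'}$, ignoring a spare coordinate. Define its *readings*

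$$p_w=r\langle u_w,\alpha'\rangle,\qquad q_w=r\langle u_w,\alpha''\rangle.$$

**Step 2: Reference tasks.** Each task has independent signs $z_{w,1},\dots,z_{w,\beta}$ at every node. Along a path from a root to a leaf, they form a string of $h\beta$ signs. Let $y_{w,j}$ be the prefix preceding $z_{w,j}$, which is the same for all paths through $w$. The *reference task* has the constraints

$$z_{w,j}(q_w-y_{w,j}p_w)\ge\lambda(p_w-\theta)\qquad\text{for all }w,j, \tag{8}$$

$$\sum_{w\in F(H)}p_w\ge\kappa/3\qquad\text{for all crowns }H. \tag{9}$$

Call $w$ *heavy* for $\alpha$ if $w$ and all its ancestors have $p$-reading above $\theta$. The rule reports the first violated constraint in the following order:

1. the constraints (8) at heavy nodes, with ancestors first and $j$ increasing;
2. the constraint (9) for the set of heavy nodes, if this set is a crown;
3. all remaining constraints, in a fixed order.

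We check the conditions of Lemma 3 with $M=\kappa m\beta$. Only the signs examined in stage 1 count as read. At a heavy node, the right side of (8) is positive, so one value of the sign violates it. Its prefix depends only on signs already read.

Suppose that stage 1 finds no violation and reads fewer than $M$ signs. Then the heavy nodes form a crown. All its frontier nodes have $p_w\le\theta$, so (9) is violated by Eq. (7). This answer depends only on the policy. Lemma 3 thus shows that the reference tasks force at least $J/2$ violations with probability at least $1/2$.

**Step 3: Hiding a basis.** Draw one uniformly random leaf $x_i$ from each block, independently of everything else. These leaves are shared by all tasks. Call a crown *bad* if it contains more than $\kappa/2$ of them. The *real tasks* are the reference tasks with the constraints (9) of bad crowns deleted. They use the same reporting order.

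Fix a task $t$, and let $s_i$ be the value of its sign string along the path to $x_i$. Define *ideal readings*

$$(p_w^\circ,q_w^\circ)=\begin{cases}(1,s_i)&\text{if $w$ is on the path to $x_i$,}\\(0,0)&\text{otherwise.}\end{cases}$$

By Eq. (3), they satisfy (8) with slack at least $\lambda\theta$. If $x_i\notin H$, the path to $x_i$ meets $F(H)$. So the ideal sum in (9) is at least $\kappa/2$ for every crown that is not bad.

Now perturb each reading by at most $\lambda\theta/2$. The slack in (8) changes by at most $(1+\frac13+\lambda)\lambda\theta/2\le\lambda\theta$. By Eq. (7), the sum in (9) changes by at most $\kappa/8$. Any policy with such readings is therefore safe.

Define

$$\alpha_t^\star=\frac1r\Big(\sum_wp_w^\circ u_w,\ \sum_wq_w^\circ u_w\Big).$$

Let $U_i$ be the sum of the $u_w$ along the path to $x_i$. Every $\alpha_t^\star$ lies in the span of the $k$ vectors

$$\Big(\sum_iU_i,\ 0\Big),\quad(0,U_1),\ \dots,\ (0,U_\kappa).$$

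Let $\mathcal E$ be the event that, for every task, all readings of $\alpha_t^\star$ are within $r\gamma$ of the ideal ones. In the orthonormal case it always holds. For the random case, let $\xi=(p^\circ,q^\circ)/r$, so that $\|\xi\|_2^2\le1/2$ and $\|\xi\|_1\le r/2$. Given $u_w$, the error of a reading at $w$, divided by $r$, is a sum of independent signs whose squared coefficients total at most $1/(2d')$. Hoeffding's inequality and Eq. (6) give

$$\Pr[\mathcal E^c]\le4T\nu e^{-\gamma^2d'}\le1/8.$$

On $\mathcal E$, every point of $\alpha_t^\star+\gamma B$ has readings within $2r\gamma$ of the ideal ones. By Eq. (4), $2r\gamma\le\lambda\theta/2$, so the whole ball is safe. Moreover, $\|\alpha_t^\star\|^2$ is the inner product of $\xi$ with the readings of $\alpha_t^\star$, divided by $r$. Therefore

$$\|\alpha_t^\star\|^2\le\|\xi\|_2^2+\gamma\|\xi\|_1\le\tfrac12+\tfrac{r\gamma}2\le1.$$

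The real tasks thus satisfy Assumption 1 on $\mathcal E$.

**Step 4: The deletions go unnoticed.** For a fixed crown, the number of $x_i$ that it contains is a sum of independent indicators with mean $\mu\le\kappa2^{-h^2}$. With $j=\lceil k/2\rceil$, the crown is bad with probability at most

$$\frac{\mu^j}{j!}\le\Big(\frac{e\mu}j\Big)^j\le2^{-(h^2-3)k/2}.$$

Run the learner with the same randomness on the reference tasks and on the real tasks. The two runs agree until the reference rule reports the constraint of a bad crown. The reference run is independent of the $x_i$. By Eq. (5), the probability that one of its first $J$ violations reports a bad crown is at most $1/8$.

With probability at least $\frac12-\frac18-\frac18=\frac14$, the real tasks satisfy Assumption 1 and force at least $J/2$ violations. Averaging over the instances in $\mathcal E$ gives one on which the expected number is at least $J/8$. ∎

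### 5.4 Completing the Proofs

**Proof of Theorem 1.** For $T\ge d$, Lemma 1 gives at most $2.5\,dT\log(1+14y)$ violations, where $y=\sqrt k/(d\gamma)$. This proves the upper bound.

For the lower bound, let

$$X=\frac d{2^{18}k},\qquad Y=\frac1{2^{12}\gamma\sqrt k}.$$

If $X<1$, then $d=O(k)$ and $y\le1/(\gamma\sqrt k)$. If $Y<2^8$, then $d\log(1+y)\le\sqrt k/\gamma=O(k)$. In both cases Lemma 4 suffices.

Otherwise, apply Lemma 5 with

$$h=4,\qquad m=\lfloor\min\{X,Y/2^8\}\rfloor,\qquad\beta=\lfloor\log_{256}(Y/m)\rfloor.$$

Both $m$ and $\beta$ are at least $1$. Condition (4) follows from $m\,256^\beta\le Y$, and condition (6) from $2\nu=2^{18}\kappa m\le d$. Since $\beta\le\log(1/\gamma)\le T$, we have $J\le T^3\le2^{3k}$, which gives (5). Finally, $Y/m\ge Y/X=64y$, so

$$\kappa m\beta\ge c\min\{d,\sqrt k/\gamma\}\max\{1,\log y\}\ge c\,d\log(1+y).\qquad∎$$

**Proof of Theorem 3(a).** It suffices to bound $\mathfrak V$ below by each of the three terms. Lemma 4 gives the first and the third. If $T<\sqrt k/\gamma$, the first term dominates the second, so assume $T\ge\sqrt k/\gamma$. Take

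$$\beta=1,\qquad h=3+\Big\lceil\sqrt{4(\log_2T)/k}\,\Big\rceil,\qquad m=\Big\lfloor\frac1{128\,\gamma\sqrt{\kappa h}\,8^h}\Big\rfloor.$$

Note that $\sqrt h\,8^h\le Ce^{C\tau}$. If $m=0$, the second term is $O(Tk)$ and is dominated by the third.

If $m\ge1$, condition (4) holds by definition. We have $\kappa m\le\sqrt k/\gamma\le T$, so $J\le T^2$. Condition (5) follows from $2^{(h^2-3)k/2}\ge2^{3k}T^2$. Also $\nu\le T^C$, so the hypothesis on $d$ gives (6). Lemma 5 now yields

$$\mathfrak V\ge\frac{T\kappa m}8\ge c\,\frac{T\sqrt k}\gamma e^{-C\tau}.\qquad∎$$

**Proof of Theorem 2.** An epoch that ends in a safe deployment has at most $N-1\le10\sqrt k/\gamma$ violations, and there are $T$ such epochs. Every other epoch has $N$ violations and appends a column. By Lemma 2, these contribute at most $45k/\gamma^2$ violations and $4.5\sqrt k/\gamma$ columns. Optimality follows from Theorem 3(a), because $T\le2^k$ implies $\tau\le1$. ∎

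## 6 Applications

Since the upper bounds use only Eq. (1), they extend to other kinds of feedback.

**Cost Targets:** Suppose that task $t$ also has a convex, $1$-Lipschitz cost $l_t$ and a known target $v_t\ge l_t(\alpha_t^\star)$. If $l_t(\alpha)>v_t+\gamma$, the normalized negative subgradient at $\alpha$ satisfies Eq. (1). We may therefore treat such a round as a violation. The same bounds then count the rounds that are unsafe or miss the target by more than $\gamma$. Once $T\ge\sqrt k/\gamma$, this gives $O(\sqrt k/\gamma)$ subgradient evaluations per task in any dimension, compared with $\Theta(1/\gamma^2)$ for an isolated task.

**Multi-Task Classification:** Suppose that every example $(x,y)$ of task $t$ has $\|x\|\le1$ and $y\langle x,\alpha_t^\star\rangle\ge\gamma$. A mistake gives Eq. (1) with $g=yx/\|x\|$. By Lemma 1, the joint learner makes $O(\sqrt k(T+\sqrt{dT})/\gamma)$ mistakes on any sequence of tasks and examples. It runs in polynomial time and always predicts with a halfspace.

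## 7 Conclusion

We determined how many unsafe trials a shared policy basis can save when constraints must be learned from violations. In high dimension, the optimal cost per task is $\sqrt k/\gamma$, roughly the geometric mean of the costs without sharing and with a known basis. A learner that only appends columns to its basis attains this rate.

Three limitations remain. The lower bounds use safe sets with very many rows and an adversarial choice among the violated ones. For $T>2^k$ outside the range of Theorem 3(b), our high-dimensional bounds differ by a factor $e^{O(\tau)}=T^{o(1)}$. We also do not know whether the gains of Theorem 3(b) can be obtained efficiently.

## Appendix A: A Learner for Long Lifetimes

We prove Theorem 3(b). The learner averages the proposals of many candidate bases. It raises the weight of candidates that a cut has damaged, so as to force either a safe deployment or the elimination of many candidates.

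### A.1 Proposals for One Candidate

We use centroids of enlarged sets, as in the cutting-plane methods of Gollapudi et al. (2021). Put $n(\delta)=4k\log(1+1/\delta)$.

**Lemma 6.** *Let $0<\delta\le\rho\le1$. For nonempty compact convex sets $B\supseteq S_1\supseteq S_2\supseteq\cdots$ in $\mathbb R^k$, one can choose points $s_j\in2B$, each depending only on $S_1,\dots,S_j$, such that*

- *$\operatorname{dist}(s_j,S_{j+1})>3\rho$ for at most $n(\rho)$ indices;*
- *$\operatorname{dist}(s_j,S_{j+1})>\delta$ for at most $n(\rho)n(\delta)$ indices.*

*Proof.* Let $o_\delta(S)$ be the centroid of $S+\delta B$. Suppose that a nonempty compact convex $S'\subseteq S$ is at distance more than $\delta$ from $o_\delta(S)$. Then $S'+\delta B$ misses this centroid, and Fact 1 gives

$$\operatorname{vol}(S'+\delta B)\le(1-1/e)\operatorname{vol}(S+\delta B).$$

These volumes lie between those of $\delta B$ and $(1+\delta)B$. Along a nested sequence, this can thus happen at most $n(\delta)-1$ times. The same holds with $\rho$ in place of $\delta$.

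We proceed in phases. A phase that starts at index $j_0$ fixes the anchor $o=o_\rho(S_{j_0})$. While $D_j=S_j\cap(o+\rho B)$ is nonempty, it proposes $s_j=o_\delta(D_j)$. The set $D_{j_0}$ is nonempty because $o\in S_{j_0}+\rho B$. When $D_j$ becomes empty, a new phase starts at $j$.

By the volume bound, there are at most $n(\rho)$ phases. Each has at most $n(\delta)$ indices with $\operatorname{dist}(s_j,S_{j+1})>\delta$, counting its last index. Finally, $\|s_j-o\|\le2\rho$, so a distance above $3\rho$ ends the phase. ∎

### A.2 Eliminating Candidates

**Lemma 7.** *There is an absolute constant $C_0$ such that, for every $\Lambda\ge k\log(1/\gamma)$,*

$$\mathfrak V\le\frac{C_0k\log^2\Lambda}{\log(1+\Lambda\gamma)}\Big(T+\frac d\gamma\,e^{C_0k\log^2\Lambda}\Big).$$

*Proof.* Take a $\gamma/2$-net, in operator norm, of the $d\times k$ matrices with operator norm at most $1$. It can be chosen with at most $(1+4/\gamma)^{dk}$ members, which we call *candidates*. Some candidate $L^\star$ has $\operatorname{dist}(\alpha_t^\star,L^\star B)\le\gamma/2$ for all $t$. Set

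$$\rho=\Lambda^{-3},\qquad\delta=\min\{\rho,\gamma/4\},\qquad\Omega=(1+\Lambda)^{n(\rho)}(1+\Lambda\rho)^{n(\rho)n(\delta)}.$$

We have $n(\rho)\le16k\log\Lambda$ and $n(\delta)\le24\Lambda^2$, so $\log\Omega\le Ck\log^2\Lambda$.

**The learner.** An epoch starts with the set $\mathcal L$ of remaining candidates. Each has $S_L=B$, weight $\omega_L=1$, and a proposal $s_L$ given by Lemma 6. The learner deploys

$$\alpha=\frac1Z\sum_{L\in\mathcal L}\omega_LLs_L,\qquad Z=\sum_{L\in\mathcal L}\omega_L.$$

After a violation, it intersects each $S_L$ with $\{s:\langle g,Ls-\alpha\rangle\ge\gamma/2\}$. If $S_L$ is empty, then $L$ is *dead*, and its weight and proposal are frozen. Otherwise, let $d_L$ be the distance from $s_L$ to the new set, and update as follows:

- if $d_L>3\rho$, multiply $\omega_L$ by $1+\Lambda$;
- if $\delta<d_L\le3\rho$, multiply $\omega_L$ by $1+\Lambda\rho$.

Each living candidate then receives its next proposal. By Lemma 6, all weights stay in $[1,\Omega]$.

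The epoch ends when a deployment is safe, or when more than a fraction $\gamma/(40\Omega)$ of $\mathcal L$ is dead. Dead candidates are then removed permanently.

**Number of epochs.** By Eq. (1), $L^\star$ never dies. Apart from the $T$ epochs that end safely, there are therefore at most

$$\frac{40\Omega}\gamma\,dk\log(1+4/\gamma)\le\frac d\gamma\,e^{Ck\log^2\Lambda}.$$

**Length of an epoch.** Consider a violation that does not end the epoch. Let $f_0$ be the fraction of the weight, before the update, on candidates that are now dead. Let $f_1$ and $f_2$ be the fractions on living candidates with $\delta<d_L\le3\rho$ and with $d_L>3\rho$, respectively. The stopping rule gives $f_0\le\gamma/40$.

The numbers $\gamma/2-\langle g,Ls_L-\alpha\rangle$ have weighted mean $\gamma/2$. Each is at most $5$, and is at most $d_L$ if $L$ is alive. Hence

$$\frac\gamma2\le\frac\gamma4+5f_0+3\rho f_1+5f_2,$$

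so $\rho f_1+f_2\ge\gamma/40$. The update thus multiplies $Z$ by at least $1+\Lambda\gamma/40$. Since $|\mathcal L|\le Z\le\Omega|\mathcal L|$, the number of violations in an epoch is at most

$$1+\frac{\log\Omega}{\log(1+\Lambda\gamma/40)}\le\frac{Ck\log^2\Lambda}{\log(1+\Lambda\gamma)}.\qquad∎$$

**Proof of Theorem 3(b).** Let $\Lambda_0=\exp(\tau/\sqrt{2C_0})$. Since $d/\gamma\le\sqrt T$, the last factor in Lemma 7 is at most $2T$ whenever $\Lambda\le\Lambda_0$.

If $\Lambda_0\ge\gamma^{-3}$, take $\Lambda=\gamma^{-3}$, which is admissible because $k\le\gamma^{-2}$. This gives $\mathfrak V\le CTk\log(1/\gamma)$.

Otherwise take $\Lambda=\Lambda_0^{1/3}<1/\gamma$. The hypothesis on $\tau$ ensures that $\Lambda\ge k\log(1/\gamma)\ge k$. Then

$$\frac{\mathfrak V}T\le\frac{Ck\log^2\Lambda}{\Lambda\gamma}\le\frac{C\sqrt k}\gamma\cdot\frac{\log^2\Lambda}{\sqrt\Lambda}\le\frac{C\sqrt k}\gamma\,e^{-c\tau}.\qquad∎$$

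## References

- Balcan, M.-F., Blum, A., and Vempala, S. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.
- Bertsimas, D. and Vempala, S. Solving convex programs by random walks. *Journal of the ACM*, 2004.
- Bou Ammar, H., Eaton, E., Ruvolo, P., and Taylor, M. Online multi-task learning for policy gradient methods. *ICML*, 2014.
- Bou Ammar, H., Tutunov, R., and Eaton, E. Safe policy search for lifelong reinforcement learning with sublinear regret. *ICML*, 2015.
- Cavallanti, G., Cesa-Bianchi, N., and Gentile, C. Linear algorithms for online multitask classification. *JMLR*, 2010.
- Dunagan, J. and Vempala, S. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 2008.
- Duong, T., Wang, Z., and Zhang, C. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. *NeurIPS*, 2024.
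- Duong, T., Wang, Z., and Zhang, C. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
- Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., and Schneider, J. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.
- Hu, J., Chen, X., Jin, C., Li, L., and Wang, L. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.
- Lin, J. and Moothedath, S. Multi-task representation learning for conservative linear bandits. arXiv:2605.12176, 2026.
- Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- Mourtada, J. Universal coding, intrinsic volumes, and metric complexity. arXiv preprint, 2023.
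- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Novikoff, A. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- Ruvolo, P. and Eaton, E. ELLA: An efficient lifelong learning algorithm. *ICML*, 2013.
- Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 1967.
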